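\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tG}{\tilde{\mathbf{G}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\pmin}{\pi_{\min}}

\begin{document}
\title{How Large Is the Signature Error Caused by Persistent Neurons?}
\author{Claude}
\date{Autonomous unpublished manuscript}
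\institute{}
\maketitle

\begin{abstract}
Hard-label model extraction recovers a ReLU network layer by layer, but it cannot see neurons that are always active. Ito, Miura, and Todo (Crypto 2026) bounded from above the angle $\theta$ between a true and an estimated signature when one such \emph{persistent} neuron is ignored. Their experiments suggest that the error cannot be removed by collecting more data and that it decays polynomially in the width $d$.

We first sharpen their bound, extend it to any number of persistent neurons, and give a lower bound that matches it up to third-order terms. We then analyze wide networks of any fixed depth that lie near their Kaiming initialization. Let $\omega$ be the relative weight that a target neuron in layer $\ell$ puts on the ignored neurons. We prove that $\sin\theta\ge\omega/(2\ell)$, even if the attacker selects the best intersection points from exponentially many searches. We also prove $\sin\theta=O(\omega/\sqrt{\pmin})$, where $\pmin$ is the smallest nonzero activation frequency among the points used. At initialization, $p$ persistent neurons and a bounded number of points therefore give $1-\cos\theta=\Theta(p/d)$ in probability. When $\pmin$ falls well below $\omega^2$, the error is of constant size. Finally, we show that normalizing by activation frequencies gives a frequency-weighted error of $\Theta(\omega)$ for any number of points.
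\end{abstract}

\section{Introduction}
Recovering the weights of a neural network from oracle access is a key-recovery problem, and differential techniques apply to it. Carlini, Jagielski, and Mironov~\cite{CJM20} introduced this approach for ReLU networks that reveal their logits, and Canales-Mart\'inez et al.~\cite{CCH24} gave a polynomial-time version. Chen et al.~\cite{CDG24} turned to the \emph{hard-label setting}, in which only the predicted class is revealed. The main attack in this setting is that of Carlini et al.~\cite{EC25}, which we call EC25.

EC25 collects \emph{intersection points}, where the decision boundary bends because one neuron changes state. Each point gives linear equations for the weight vector of that neuron. The solution, which is determined up to scale, is called the \emph{signature}. The equations are formed from the layers already recovered, so they are correct only if those layers are complete.

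Ito, Miura, and Todo~\cite{IMT} showed experimentally that deep layers contain \emph{persistent} neurons, which are active on almost all inputs and yield no intersection points. (For this behavior at initialization, see also~\cite{LS19}.) Their Theorem~1 gives an upper bound on the signature error in the next layer when one persistent neuron is ignored. They also made three observations. The bound nearly equals the measured error. The error levels off as points are added. The level of $1-\cos\theta$ decays between $d^{-1}$ and $d^{-3/2}$ in the width, for which they gave a heuristic explanation. None of these follows from an upper bound. Moreover, the bound is written in terms of the spectrum of a data-dependent matrix, which they did not estimate for any class of networks.

Later work has added a new sign recovery and an end-to-end attack~\cite{IMT2}, faster clustering of intersection points~\cite{CTG26}, and, for quantized networks with visible outputs, a way to avoid the inputs on which unrecovered neurons are active~\cite{AVM26}. To our knowledge, the bound of~\cite{IMT} is still the best result on the error caused by persistent neurons.

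\subsection{Our Contribution}
\subsubsection{The Existing Bound Is Nearly Exact.}
Let $U$ be the bound of~\cite{IMT}. For any number of persistent neurons, Theorem~\ref{thm:det} gives an explicit $\tau\le U$ such that
\[
\max\Bigl\{\tau,\ \frac{U}{1+\tau U}\Bigr\}\le\tan\theta\le\frac{U}{1+\tau^2}.
\]
Under the assumptions of~\cite{IMT} we have $\tau>0$, so the new upper bound is strictly smaller.

\subsubsection{More Intersection Points Cannot Remove the Error.}
Our main result, Theorem~\ref{thm:main}, replaces the spectral quantities by two elementary ones. These are the relative weight $\omega$ of the target on the ignored neurons and the smallest nonzero activation frequency $\pmin$. For wide networks near Kaiming initialization~\cite{He15}, we prove
\[
\max\Bigl\{\frac{\omega}{2\ell},\ 0.7-\frac{C\sqrt{\pmin}}{\omega}\Bigr\}\le\sin\theta\le\frac{C\omega}{\sqrt{\pmin}},
\]
where $C$ depends only on the depth. We assume no rank condition, no spectral gap, and no independence between weights and activation patterns. The first term proves that the error levels off. For a bounded number of points the two sides match, which gives the width law $\Theta(p/d)$ (Corollary~\ref{cor:width}). The second term describes a further failure: one rarely active neuron can turn a small missing weight into an error of constant size (Corollary~\ref{cor:break}).

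\subsubsection{Frequency Normalization.}
Rescaling the coordinates by their activation frequencies costs no queries. Theorem~\ref{thm:norm} shows that the resulting error, measured in the corresponding weighted norm, is $\Theta(\omega)$ however many points are used.

\subsubsection{Related Techniques.}
Theorem~\ref{thm:det} builds on the Schur complement used in~\cite{IMT} and on the classical theory of rank-one updates~\cite{BNS78}. Hanin and Nica~\cite{HN20} used sign symmetry to replace the activation pattern at a fixed input by independent bits; see also~\cite{DFG25}. Intersection points depend on the weights, so we prove a version that is uniform over a subspace. We also use the arc-cosine kernel of Cho and Saul~\cite{CS09}, and we count the state changes caused by a small weight perturbation as Allen-Zhu, Li, and Song~\cite{ALS19} do.

\section{Preliminaries}
We write $\nm{\cdot}$ for the Euclidean and operator norms, and $\nm{\cdot}_F$ for the Frobenius norm. For an index set $S$, the matrix $\bD_S$ is the coordinate projection onto $\R^S$, and $\bm y_S=\bD_S\bm y$. For a positive semidefinite $\bB$, we put $\nm{\bm y}_{\bB}^2=\bm y\T\bB\bm y$. The constants $c,C>0$ depend only on the depth unless stated otherwise, and they may change from line to line.

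\begin{definition}[ReLU network]
Let $\sigma(u)=\max\{u,0\}$ act coordinatewise. An $L$-layer network $f$ maps $\bm z^{(0)}=\bm x\in\R^{d_0}$ to the logits $\bW^{(L)}\bm z^{(L-1)}+\bm b^{(L)}\in\R^{d_L}$, where
\[
\bm z^{(h)}=\sigma(\bW^{(h)}\bm z^{(h-1)}+\bm b^{(h)})\in\R^{d_h}\qquad(1\le h<L).
\]
A neuron is active if its pre-activation is strictly positive. The pattern at $\bm x$ is the list $(A_1,\dots,A_{L-1})$ of the sets of active neurons.
\end{definition}

\subsubsection{Adversarial Capabilities and Objectives.}
We use the setting of the error analysis in~\cite{IMT}. The attacker sees only labels, computes exactly, and groups intersection points correctly by neuron. The first $\ell-1$ layers have been recovered, except for a set $P$ of neurons in layer $\ell-1$. The objective is the signature of neuron $i$ in layer $\ell$.

\subsubsection{Probabilistic Tools.}
An event is \emph{overwhelming} if it fails with probability at most $e^{-cd}$ for all large $d$. Here $c$ may depend on fixed parameters such as the depth and an accuracy $\eta$, but not on $d_0$ or on the particular vectors and index sets involved. We write $X\approx Y$ if $|X-Y|\le\eta$ is overwhelming for every fixed $\eta>0$. We use three standard facts.
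\begin{description}
\item[(G1)] Let $\bX$ have $d$ columns and independent $\mathcal N(0,2/d)$ entries. Let $\bm y,\bm y',\bm v$ and a symmetric $\bM$ be independent of $\bX$ and have bounded norms. Then
\[
\bm y\T\bX\bm v\approx0,\qquad \bm y\T\bX\bM\bX\T\bm y'\approx\tfrac2d\operatorname{tr}(\bM)\,\bm y\T\bm y'.
\]
This follows from the Gaussian tail bound, Bernstein's inequality~\cite{Ver18}, and polarization.
\item[(G2)] Let $\bX$ have independent $\mathcal N(0,s^2)$ entries, and fix $\bM,\bM'$. Except with probability $e^{-u^2/2}$~\cite[Props.~10.1 and~10.3]{HMT11},
\[
\nm{\bM\bX\bM'}\le s\bigl(\nm{\bM}_F\nm{\bM'}+\nm{\bM}\nm{\bM'}_F+u\nm{\bM}\nm{\bM'}\bigr).
\]
\item[(G3)] Given $n$ linear forms on a $k$-dimensional space, the set of those that are positive at a point takes at most $(n+1)^k$ values. For $d$ independent samples from a distribution on a space of fixed dimension, the empirical frequency of an intersection of a fixed number of half-spaces is $\approx$ its probability, uniformly over all such intersections. These are Sauer's lemma and the Vapnik--Chervonenkis inequality~\cite[Chs.~12--13]{DGL96}.
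\end{description}

\section{Signature Recovery in EC25}
We recall the attack in the form analyzed in~\cite[Sects.~3 and~4.3]{IMT}.

\subsection{Collecting Intersection Points}
\begin{definition}[Intersection point]
A point $\bm s$ is an intersection point of neuron $i$ in layer $\ell$ if this neuron is the only hidden neuron with zero pre-activation at $\bm s$, exactly two logits are maximal at $\bm s$, and the gradients of their difference on the two sides of the activation boundary are linearly independent.
\end{definition}

One search draws two Gaussian inputs and an isotropic random direction. It performs two binary searches along segments determined by them and then follows the line through the two results. Its output therefore lies in the span of the three random vectors. We call this span a \emph{search space}. Thus $N$ searches, counting unsuccessful ones, give subspaces $E_1,\dots,E_N$, each spanned by three fresh standard Gaussian vectors.

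The \emph{configuration} $\chi$ of an intersection point consists of its pattern, the index $i$, and the difference $\bm o$ of the standard basis vectors of the two tied classes. For any configuration, whether or not a point realizes it, we define
\begin{gather*}
\bF^{(h)}=\bD_{A_h}\bW^{(h)}\cdots\bD_{A_1}\bW^{(1)},\qquad
\bm g=\bD_{A_\ell}\bW^{(\ell+1)\top}\cdots\bD_{A_{L-1}}\bW^{(L)\top}\bm o,\\
\bm w=\bW^{(\ell)\top}\bm e_i,\qquad \bm\gamma=\bW^{(\ell)\top}\bm g.
\end{gather*}
We abbreviate $A=A_{\ell-1}$, $\bW=\bW^{(\ell-1)}$, $\bJ=\bF^{(\ell-2)}$, and $\bF=\bF^{(\ell-1)}=\bD_A\bW\bJ$. Let $\bQ$ be the orthogonal projection onto $\Span\{\bF\T\bm w,\bF\T\bm\gamma\}^\perp$, and put $\bH_\chi=\bF\bQ\bF\T$. Then
\begin{equation}\label{eq:form}
\bm y\T\bH_\chi\bm y=\min_{\xi,\xi_1\in\R}\nm{\bJ\T\bW\T(\bm y-\xi\bm w-\xi_1\bm\gamma)_A}^2 .
\end{equation}
At an intersection point, the normal of the decision boundary is $\bF\T\bm\gamma$ on the inactive side, and it gains a multiple of $\bF\T\bm w$ on the active side. Hence $\bH_\chi=(\bF\bN)(\bF\bN)\T$, where $\bN$ is an orthonormal basis of the directions orthogonal to both normals. This is the matrix used in~\cite{IMT}.

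\subsection{Recovering the Signature with Missing Neurons}
Let $\bm s_1,\dots,\bm s_m$ be intersection points of the target, with configurations $\chi_j$, at which all neurons of $P$ are active. Put $\bH=\frac1m\sum_j\bH_{\chi_j}$, so that $\bH\bm w=\bm 0$.

Let $\pi_a$ be the fraction of these points at which neuron $a$ of layer $\ell-1$ is active, and let $\bPi=\operatorname{diag}(\pi_a)$. If $\pi_a=0$, row $a$ of $\bH$ vanishes and that coordinate cannot be estimated. The attacker therefore works on $R=\{a\notin P:\pi_a>0\}$. With $\tG$ the principal submatrix of $\bH$ on $R$, the estimate is
\begin{equation}\label{eq:est}
\hat{\bm w}\in\operatorname*{arg\,min}_{\bm y\in\R^R,\ \nm{\bm y}=1}\bm y\T\tG\bm y .
\end{equation}
Let $\lambda_1$ be the minimum value, and let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $\hat{\bm w}$ and $\bm w_R$. Finally, put
\[
\omega=\nm{\bm w_P}/\nm{\bm w},\qquad \pmin=\min_{a\in R}\pi_a\ \ge\ 1/m .
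\]

\section{The Existing Bound Is Nearly Exact}
In this section the network is arbitrary. Assume that $|R|\ge2$, that $\bm w_R\ne\bm0$, and that $\tG$ is nonsingular. The persistent neurons affect the target only through their weighted sum, so we treat that sum as one neuron and put
\[
\alpha=\bm w_P\T\bH\bm w_P,\qquad \bm\beta=(\bH\bm w_P)_R,\qquad \bG=\tG-\bm\beta\bm\beta\T/\alpha .
\]
From $\bH\bm w_R=-\bH\bm w_P$ we obtain
\begin{equation}\label{eq:basic}
\tG\bm w_R=-\bm\beta,\qquad \alpha=\bm w_R\T\tG\bm w_R=-\bm w_R\T\bm\beta>0 .
\end{equation}
By the Cauchy--Schwarz inequality for $\tG$, the matrix $\bG$ is positive semidefinite with kernel $\Span\{\bm w_R\}$. Let $0=\mu_1<\mu_2\le\cdots$ be its eigenvalues, with orthonormal eigenvectors $\bm q_1=\bm w_R/\nm{\bm w_R},\bm q_2,\dots$, and let $\bG^\dagger$ be its pseudoinverse. For $0\le u<\mu_2$, define
\[
\Phi(u)=\frac{|\bm q_1\T\bm\beta|}{\alpha+\bm\beta\T\bG^\dagger\bm\beta}\sqrt{\sum_{k\ge2}\frac{(\bm q_k\T\bm\beta)^2}{(\mu_k-u)^2}} .
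\]
Neither $\bG$ nor $\Phi$ changes when $(\alpha,\bm\beta)$ is replaced by $(\xi^2\alpha,\xi\bm\beta)$ with $\xi\neq0$. In this notation, \cite[Theorem~1]{IMT} states that $\tan\theta\le\Phi(\lambda_1)$ if $|P|=1$ and $\bm\beta$ is orthogonal to no eigenvector of $\tG$.

\begin{theorem}[Two-Sided Bound on Signature Discrepancy]\label{thm:det}
Let $P$ have any size, and put $\tau=\Phi(0)$.
\begin{enumerate}
\item[(a)] Every minimizer in \eqref{eq:est} satisfies $\tan\theta\ge\tau$. In particular, $\theta>0$ unless $\bm\beta$ is parallel to $\bm w_R$.
\item[(b)] If $\lambda_1<\mu_2$, then $U=\Phi(\lambda_1)$ satisfies
\[
U-U^3\le\frac{U}{1+\tau U}\le\tan\theta\le\frac{U}{1+\tau^2}.
\]
\item[(c)] Otherwise, some minimizer is orthogonal to both $\bm\beta$ and $\bm w_R$.
\end{enumerate}
\end{theorem}

The non-orthogonality assumption of~\cite{IMT} excludes case (c). It also forces $\tau>0$: if $\bm\beta$ were parallel to $\bm w_R$, it would be an eigenvector of $\tG$ by \eqref{eq:basic}, and hence orthogonal to another one. Thus (b) is a strict improvement whenever the earlier theorem applies.

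\begin{proof}
Write $\beta_k=\bm q_k\T\bm\beta$. By \eqref{eq:basic}, $\beta_1\ne0$.

\paragraph{(1) An auxiliary vector.}
Put $\lambda_*=\beta_1^2/(\alpha+\bm\beta\T\bG^\dagger\bm\beta)$ and $\bm v_0=-\lambda_*\bG^\dagger\bm\beta/\beta_1$. Then $\bm v_0\perp\bm q_1$ and $\nm{\bm v_0}=\tau$. Moreover,
\[
\bG(\bm q_1+\bm v_0)=\lambda_*\bm q_1-\lambda_*\bm\beta/\beta_1,\qquad \bm\beta\T(\bm q_1+\bm v_0)/\alpha=\lambda_*/\beta_1 .
\]
Hence $\tG(\bm q_1+\bm v_0)=\lambda_*\bm q_1$.

\paragraph{(2) Proof of (a).}
We may assume $\theta<\pi/2$. Then the minimizer is a multiple of $\bm q_1+\bm v$, where $\bm v\perp\bm q_1$ and $\nm{\bm v}=\tan\theta$. Let $\bC\succeq\lambda_1\bI$ be the compression of $\tG$ to $\bm q_1^\perp$. Subtract the identity of step (1) from $\tG(\bm q_1+\bm v)=\lambda_1(\bm q_1+\bm v)$ and project onto $\bm q_1^\perp$. This gives $\bm v_0=(\bI-\lambda_1\bC^{-1})\bm v$. The matrix in parentheses is symmetric with eigenvalues in $[0,1]$, so
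\begin{equation}\label{eq:vv}
\tau\le\tan\theta,\qquad \tau^2\le\bm v_0\T\bm v\le\tau\tan\theta .
\end{equation}

\paragraph{(3) Proof of (b).}
On $\bm q_1^\perp$ the Rayleigh quotient of $\tG$ is at least $\mu_2>\lambda_1$, so $\theta<\pi/2$. The eigenvalue equation reads $(\bG-\lambda_1\bI)(\bm q_1+\bm v)=-\xi\bm\beta$ for some scalar $\xi$. Its first coordinate gives $\xi=\lambda_1/\beta_1$, and the others give $\bm q_k\T\bm v=-\xi\beta_k/(\mu_k-\lambda_1)$. Hence $\tan\theta=U\lambda_1/\lambda_*$. Evaluating $(\bm q_1+\bm v)\T\tG(\bm q_1+\bm v_0)$ in two ways gives $\lambda_*=\lambda_1(1+\bm v_0\T\bm v)$. Therefore
\[
\tan\theta=U/(1+\bm v_0\T\bm v).
\]
By \eqref{eq:vv}, this implies $\tau\le\tan\theta\le U/(1+\tau^2)$. It follows that $\bm v_0\T\bm v\le\tau U\le U^2$, which gives the lower bounds.

\paragraph{(4) Proof of (c).}
Take a unit vector $\bm y\in\Span\{\bm q_1,\bm q_2\}$ orthogonal to $\bm\beta$. Then $\bm y\T\tG\bm y\le\mu_2\le\lambda_1$, so $\bm y$ is a minimizer. By \eqref{eq:basic}, $\lambda_1\bm y\T\bm w_R=-\bm y\T\bm\beta=0$.\qed
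\end{proof}

\section{More Intersection Points Cannot Remove the Error}
Theorem~\ref{thm:det} leaves open whether $\tau$ tends to zero as points are added. To answer this, we need the structure of the network.

From now on, all hidden layers have width $d$, with $d_0\ge d\ge d_L\ge2$, and the target layer satisfies $3\le\ell<L$. The \emph{initial network} $f_0$ has zero biases and weight matrices $\bW_0^{(h)}$ with independent $\mathcal N(0,2/d_{h-1})$ entries. It is independent of the search spaces.

\begin{definition}[Close network and admissible family]
A network $f$ is $\delta$-close if, for all $h$,
\[
\nm{\bW^{(h)}-\bW_0^{(h)}}\le\delta\sqrt{d/d_{h-1}},\qquad\nm{\bm b^{(h)}}\le\delta\sqrt d .
\]
A family of $m\ge2$ intersection points of one target neuron is admissible if the points come from distinct search spaces and have norm at least $\sqrt{d_0}/2$.
\end{definition}

\begin{theorem}[Signature Discrepancy in Wide Networks]\label{thm:main}
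For every $L$ there are $\delta,C>0$ such that, for all large $d$ and all $N\le e^{\delta d}$, the following holds with probability at least $1-e^{-\delta d}$ over $f_0$ and $E_1,\dots,E_N$.

Take any $\delta$-close network, any target neuron, any admissible family, and any set $P$ of at most $\delta d$ neurons of layer $\ell-1$ that are active on the whole family, with $\omega>0$. Then $\tG$ is nonsingular, and every minimizer in \eqref{eq:est} satisfies
\begin{equation}\label{eq:main}
\max\Bigl\{\frac{\omega}{2\ell},\ 0.7-\frac{C\sqrt{\pmin}}{\omega}\Bigr\}\le\sin\theta\le\frac{C\omega}{\sqrt{\pmin}} .
\end{equation}
\end{theorem}

The network, the points, and $P$ may all be chosen after the randomness is revealed. The theorem thus covers every training procedure that stays $\delta$-close, and every rule for selecting points. The norm condition only prevents the biases from dominating. A Gaussian input has norm about $\sqrt{d_0}$, and for zero biases the condition can be dropped by scaling. The convention of unit-norm rows is also covered after shrinking $\delta$. Indeed, all rows have norm close to $\sqrt2$, so up to a common factor this normalization is a further small perturbation.

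The difficulty is that intersection points depend on all the weights. Section~\ref{sec:pattern} deals with this dependence. Section~\ref{sec:one} finds a test vector on which every intersection point is biased in the same direction, so that averaging cannot cancel the bias. Section~\ref{sec:two} proves that two points already give a spectral gap. By (G2), the event $\Omega$ that $\nm{\bW_0^{(h)}}\le2.9$ for all $h$ is overwhelming. We always assume $N\le e^{\delta d}$ and $\delta\le0.1$, and we choose $\delta$ after all other constants.

\subsection{Activation Patterns on Search Spaces}\label{sec:pattern}
Put $\psi(\rho)=\bigl(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\bigr)/\pi$. For a standard Gaussian $\bm v$ and unit vectors $\bm y,\bm y'$, we have $2\,\mathbb E[\sigma(\bm v\T\bm y)\sigma(\bm v\T\bm y')]=\psi(\bm y\T\bm y')$~\cite{CS09}. The sequence given by $\rho_0=0$ and $\rho_{h+1}=\psi(\rho_h)$ increases and stays below $1$.

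\begin{lemma}\label{lem:stat}
Fix $m\ge1$ and $\eta>0$. For small enough $\delta$, the following is overwhelming. For every $\delta$-close $f$, all $\bm x_1,\dots,\bm x_m$ of norm at least $\sqrt{d_0}/2$ from distinct search spaces, and every hidden layer $h$:
\begin{enumerate}
\item[(a)] At each $\bm x_j$, at most $\eta d$ neurons have zero pre-activation in $f_0$, and at most $\eta d$ have different states in $f_0$ and $f$.
\item[(b)] Let $X_1,\dots,X_m$ be jointly Gaussian and standard, with pairwise correlation $\rho_{h-1}$. For each $T\subseteq[m]$, the fraction of neurons of $f$ that are active exactly at the $\bm x_j$ with $j\in T$ is within $\eta$ of $\Pr[\{j:X_j>0\}=T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_j=\nm{\bm x_j}\sqrt{d/d_0}\ge\sqrt d/2$.

\paragraph{(1) The initial network.}
Fix the indices of $m$ search spaces. Let $\bm y_j^{(0)}=\bm x_j/\nm{\bm x_j}$, and for $h\ge1$ let $\bm y_j^{(h)}$ be the output of layer $h$ of $f_0$ at $\bm x_j$, divided by $r_j$. We claim that, uniformly in the $\bm x_j$, the vectors $\bm y_j^{(h)}$ have norms $\approx1$ and pairwise inner products $\approx\rho_h$. For $h=0$, this holds because the $3m$ spanning vectors, divided by $\sqrt{d_0}$, have Gram matrix $\approx\bI$.

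Now condition on the search spaces and the first $h$ layers. By (G3), applied layer by layer, the vectors $\bm y_j^{(h)}$ lie together in one of at most $(d+1)^{3mh}$ fixed subspaces of dimension at most $3m$. Neuron $a$ of the next layer has pre-activation $\sqrt{2/d}\,r_j\bm v_a\T\bm y_j^{(h)}$, where the $\bm v_a$ are independent standard Gaussian vectors. On each subspace, uniformly over unit vectors,
\[
\tfrac2d\textstyle\sum_a\sigma(\bm v_a\T\bm y)\sigma(\bm v_a\T\bm y')\approx\psi(\bm y\T\bm y').
\]
To see this, apply Bernstein's inequality on a finite net. Both sides have bounded Lipschitz constants, since the squared norms of the projections of the $\bm v_a$ to the subspace overwhelmingly average at most $4m$. A union bound over the subspaces proves the claim for $h+1$.

Apply the second part of (G3) on the same subspaces. Gaussian orthant probabilities are continuous at a nonsingular covariance, so (b) holds for $f_0$ with error $\eta/2$. Also, for all $u\ge0$, the fraction of neurons with $|\bm v_a\T\bm y_j^{(h)}|\le u$ is at most $2u+\eta/(4m)$. Taking $u=0$ gives the first part of (a). The failure exponents do not depend on $\delta$, so for small $\delta$ we may take a union bound over the $N^m$ choices of search spaces.

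\paragraph{(2) Close networks.}
On $\Omega$, induction over the layers shows that the pre-activation vectors of $f$ and $f_0$ at $\bm x_j$ differ by at most $C\delta r_j$ in norm. A neuron with $|\bm v_a\T\bm y_j^{(h)}|>\sqrt\delta$ changes state only if its pre-activation moves by at least $r_j\sqrt{2\delta/d}$. At most $C\delta d$ neurons move that far. The fraction of changed states is thus at most $2\sqrt\delta+\eta/(4m)+C\delta\le\eta/(2m)$, which completes (a) and (b).\qed
\end{proof}

A \emph{sign change} replaces each $\bW^{(h)}$ by $\bS_h\bW^{(h)}\bS_{h-1}$, where the $\bS_h$ are diagonal matrices with diagonal entries $\pm1$, and $\bS_0$ and $\bS_L$ are identities. It preserves the law of the initial weights $\bW_0=(\bW_0^{(h)})_h$.

\begin{lemma}\label{lem:transfer}
Let $\mathcal B$ be a measurable set of pairs (weights, pattern) that is invariant under sign changes of the weights. Let $\varepsilon$ be the probability that $(\bW_0,\mathcal A)\in\mathcal B$ for an independent uniformly random pattern $\mathcal A$. Fix a subspace $E$ of dimension $3$ and a number $\nu\ge0$, and put $n=d(L-1)$ and $M=\sum_{k\le\nu}\binom nk$.

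Then, except with probability $(n+1)^3M^2\varepsilon$, the following holds. If at most $\nu$ hidden pre-activations of $f_0$ vanish at $\bm x\in E$, and $\mathcal A$ differs from the pattern of $f_0$ at $\bm x$ in at most $\nu$ neurons, then $(\bW_0,\mathcal A)\notin\mathcal B$.
\end{lemma}

\begin{proof}
Enlarge $\mathcal B$ to $\mathcal B'$ by allowing $\nu$ changes in the pattern. The set $\mathcal B'$ is invariant, and its probability under a uniform pattern is at most $M\varepsilon$. Say that a pattern \emph{occurs} if it is the pattern at some $\bm x\in E$ with at most $\nu$ vanishing pre-activations.

Fix the weights and a pattern $\mathcal A$, and define the linear maps
\[
\bm u_h(\bm x)=\bW_0^{(h)}\bD_{A_{h-1}}\bW_0^{(h-1)}\cdots\bD_{A_1}\bW_0^{(1)}\bm x .
\]
If $\bm x$ has pattern $\mathcal A$ after a sign change, then by induction its pre-activations are $\bS_h\bm u_h(\bm x)$. The pattern $\mathcal A$ and the set of positive coordinates of the $\bm u_h(\bm x)$ therefore determine the sign change, except in the at most $\nu$ vanishing coordinates. By (G3), $\mathcal A$ occurs after at most $(n+1)^3M$ of the $2^n$ sign changes. Averaging over sign changes gives
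\[
\Pr[\mathcal A\text{ occurs and }(\bW_0,\mathcal A)\in\mathcal B']\le(n+1)^3M\,2^{-n}\Pr[(\bW_0,\mathcal A)\in\mathcal B'].
\]
Summing over $\mathcal A$ proves the lemma.\qed
\end{proof}

\subsection{Every Intersection Point Is Biased in the Same Direction}\label{sec:one}
The test vector $\bm t$ below records the correlations between the weights of the remaining neurons and those of the missing ones. It does not depend on the intersection point.

\begin{lemma}\label{lem:one}
For small enough $\delta$, the following is overwhelming. Let $f$ be any $\delta$-close network, and let $\chi$ be the configuration of any intersection point of norm at least $\sqrt{d_0}/2$ in a search space.
\begin{enumerate}
\item[(a)] We have $\nm{\bW}\le3$, $\nm{\bF}^2\le2\ell^2$, and $\nm{\bm w_A}^2\ge0.495\nm{\bm w}^2>0$.
\item[(b)] Let $P\subseteq A$ with $|P|\le\delta d$, let $\bm z\in\R^P$, and put $\bm t=(\bW\bW\T\bm z)_{[d]\setminus P}$. Then
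\[
\nm{\bm w_P}\le\frac{\nm{\bm w}}{500\ell^2},\qquad \bm t\T\bH_\chi\bm z\ge1.9\nm{\bm z}^2,\qquad \bm t\T\bH_\chi\bm t\le6.25\nm{\bm z}^2 .
\]
\item[(c)] The matrix $\bH_\chi$ is within $C\delta$, in operator norm, of the matrix formed from $\chi$ and the initial weights.
\end{enumerate}
\end{lemma}

\begin{proof}
In steps (1)--(4) we use the initial weights and an independent uniform pattern, so that $|A_h|/d\approx1/2$.

\paragraph{(1) Norms.}
Row $a$ of $\bF^{(h)}$ has squared norm $\approx2$ if $h=1$ and $a\in A_1$. By (G1), it has squared norm $\approx\frac2d\nm{\bF^{(h-1)}}_F^2$ if $h\ge2$ and $a\in A_h$. By (G2), for every $\eta>0$ we overwhelmingly have $\nm{\bF^{(1)}}\le1+\sqrt2+\eta$ and
\[
\nm{\bF^{(h)}}\le\nm{\bF^{(h-1)}}+\sqrt{2/d}\,\nm{\bF^{(h-1)}}_F+\eta .
\]
A joint induction gives $\nm{\bF^{(h)}}_F^2/d\approx1$ and, overwhelmingly, $\nm{\bF^{(h)}}\le1.1+\sqrt2h$. In particular, $\nm{\bF}\le\sqrt2\ell-0.3$. Also, $\nm{\bm w_T}^2\approx2|T|/d$ for each set $T$ independent of $\bm w$.

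\paragraph{(2) The projection $\bQ$.}
By (G1), $\nm{\bm g}^2\approx\nm{\bm o}^2=2$ and $\bm e_i\T\bm g\approx0$. The matrix $\bW^{(\ell)}$ is independent of $(\bm g,\bF)$. Applying (G1) to it with $\bM=\bF\bF\T$ shows that $\bF\T\bm w$ and $\bF\T\bm\gamma$ have Gram matrix $\approx\operatorname{diag}(2,4)$. For a fixed unit vector $\bm z$, (G1) also shows that both have inner product $\approx0$ with $\bF\T\bm z$. Hence $\nm{(\bI-\bQ)\bF\T\bm z}\approx0$.

\paragraph{(3) The test vector.}
Fix $P$ and a unit vector $\bm z\in\R^P$, and consider patterns with $P\subseteq A$. Put
\[
S=A\setminus P,\qquad s=2|S|/d,\qquad \bm u=\bW\T\bm z,\qquad \bm h=\bD_S\bW\bm u .
\]
Then $\bF\T\bm z=\bJ\T\bm u$ and $\bF\T\bm t=\bJ\T\bW\T\bm h$. By (G1), $\nm{\bm u}^2\approx2$ and $\nm{\bJ\T\bm u}^2\approx2$. The rows of $\bW$ in $S$ are independent of $(\bm u,\bJ)$, so $\nm{\bm h}^2\approx2s$. Given $\bm u$, the vector $\bm h$ reveals only the components of these rows along $\bm u$. Thus, conditionally on $(\bm u,\bm h,\bJ)$, the vector $\bW\T\bm h$ is distributed as
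\[
\frac{\nm{\bm h}^2}{\nm{\bm u}^2}\,\bm u+\Bigl(\bI-\frac{\bm u\bm u\T}{\nm{\bm u}^2}\Bigr)\bX\T\bm h ,
\]
where $\bX$ is an independent copy of $\bW$. Since $\bm h\T\bX\bm u\approx0$, the distance from $\bF\T\bm t$ to $s\bJ\T\bm u+\bJ\T\bX\T\bm h$ is $\approx0$. By (G1), the second summand has squared norm $\approx4s$ and inner product $\approx0$ with $\bJ\T\bm u$. Together with step (2), this gives
\[
\bm t\T\bH_\chi\bm z\approx2s,\qquad \bm t\T\bH_\chi\bm t\le\nm{\bF\T\bm t}^2\approx2s^2+4s,\qquad s\approx1-2|P|/d .
\]

\paragraph{(4) All sets $P$ and vectors $\bm z$.}
On $\Omega$, both $\bm t\T\bH_\chi\bm z$ and $\bm t\T\bH_\chi\bm t$ are quadratic forms in $\bm z\in\R^P$ of norm at most $C$. It suffices to control them on a net of the unit sphere of constant mesh. For $|P|\le\delta_0d$, these nets have at most $\exp(C\delta_0\log(e/\delta_0)d)$ points in total. The failure exponents above do not depend on $P$ or $\bm z$.

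Hence, for a small constant $\delta_0$, the following event fails with probability at most $e^{-c_1d}$ for some $c_1>0$. The event $\Omega$ holds, $\nm{\bF}\le\sqrt2\ell-0.3$, and, for all $i$ and $\bm o$:
\begin{itemize}
\item $\nm{\bm w}\ge1$, $\nm{\bm w_A}^2\ge0.499\nm{\bm w}^2$, and both singular values of the matrix $(\bF\T\bm w,\bF\T\bm\gamma)$ are at least $1$;
\item for all $P\subseteq A$ with $|P|\le\delta_0d$, the inequalities of (b) hold with $1000$, $1.94$, and $6.1$ in place of $500$, $1.9$, and $6.25$.
\end{itemize}

\paragraph{(5) Actual intersection points.}
A sign change multiplies $\bF$, $\bm\gamma$, and (up to sign) $\bm w$ by $\bS_{\ell-1}$. It fixes $\bQ$ and conjugates $\bH_\chi$ and $\bW\bW\T$ by $\bS_{\ell-1}$. The complement $\mathcal B$ of the event in step (4) is therefore invariant. Choose $\eta$ so small that $\nu=\eta dL$ gives $M^2\le e^{c_1d/2}$. Apply Lemma~\ref{lem:stat}(a), Lemma~\ref{lem:transfer}, and a union bound over the search spaces. For small $\delta\le\delta_0$, it is then overwhelming that the event in step (4) holds for the initial weights together with the pattern of every point in the statement.

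Now keep $\chi$ fixed and replace the initial weights by those of $f$. This changes $\bW$, $\bF$, $\bm w$, and $\bm\gamma$ by at most $C\delta$. By the bound on the two singular values, it also changes $\bQ$ by at most $C\delta$. This proves (c), and the margins in step (4) give (a) and (b).\qed
\end{proof}

\subsection{Two Intersection Points Give a Spectral Gap}\label{sec:two}
One point cannot give a gap, because $\bH_\chi$ also annihilates $\bm\gamma$. For two points we use the following net argument. Its failure probability is small enough for a union bound over all pairs of patterns.

\begin{lemma}\label{lem:ball}
For all $0<a\le1$ and $B,K>0$, there is $\varepsilon>0$ with the following property. Let $\bT$ be a random linear map on a Euclidean space of dimension $k\le2n$, and let $\Sigma$ be a subset of its unit sphere. Suppose that, for each $\bm y\in\Sigma$, the vector $\bT\bm y$ is centered Gaussian and its covariance has at least $k+an$ eigenvalues that are at least $a/n$. Then
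\[
\Pr\bigl[\nm{\bT}\le B\text{ and }\inf\nolimits_{\bm y\in\Sigma}\nm{\bT\bm y}<\varepsilon\bigr]\le e^{-Kn}.
\]
\end{lemma}

\begin{proof}
Take an $\varepsilon$-net in $\Sigma$ with at most $(3/\varepsilon)^k$ points. On the stated event, some net point satisfies $\nm{\bT\bm y}\le(B+1)\varepsilon$. Put $n'=\lceil k+an\rceil$. The projection of $\bT\bm y$ to its top $n'$ principal directions has density at most $(2\pi a/n)^{-n'/2}$, and the unit ball of $\R^{n'}$ has volume at most $(2\pi e/n')^{n'/2}$. Each net point therefore contributes probability at most $(B'\varepsilon)^{n'}$, where $B'=(B+1)\sqrt e/a$. For $\varepsilon\le1/B'$, the total is at most $\bigl((3B')^2(B'\varepsilon)^a\bigr)^n$, which is at most $e^{-Kn}$ for small $\varepsilon$.\qed
\end{proof}

\begin{lemma}\label{lem:two}
There is $c>0$ such that, for small enough $\delta$, the following is overwhelming. For every $\delta$-close network, every admissible pair with configurations $\chi,\chi'$, and every $\bm y\in\R^d$,
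\begin{equation}\label{eq:two}
\bm y\T(\bH_\chi+\bH_{\chi'})\bm y\ge c\min_\xi\nm{(\bm y-\xi\bm w)_{A\cup A'}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Primes refer to $\chi'$. Put $\kappa=\arccos(\rho_L)/(4\pi)$. By Lemma~\ref{lem:stat}(b) with $m=2$, we may assume that in every hidden layer
\begin{itemize}
\item $|A_h|$ and $|A_h'|$ are within $\kappa d/8$ of $d/2$, and
\item each of $A_h\cap A_h'$, $A_h\setminus A_h'$, and $A_h'\setminus A_h$ has at least $\kappa d$ elements.
\end{itemize}
Also, $i\notin A_\ell\cup A_\ell'$. For large $d$, at most $e^{2Ld}$ pairs of configurations have these properties.

In steps (1)--(4) we fix one such pair in advance and use the initial weights. We apply Lemma~\ref{lem:ball} a bounded number of times with $K=3L$, each time conditioning on all layers but one. We take $n=d$ unless stated otherwise. All maps involved have bounded norm on $\Omega$. The conclusions therefore hold on $\Omega$ for all pairs simultaneously, except with probability $Ce^{-Ld}$.

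\paragraph{(1) Singular values of $\bJ$ and $\bJ'$.}
Put $r=\lceil(1/2-\kappa/4)d\rceil$. Apply Lemma~\ref{lem:ball} with $n=d_0$ to $\bW^{(1)\top}$ on $r$ of the coordinates in $A_1$. This shows that $\bF^{(1)}$ has $r$ singular values that are at least $c$. Suppose that $\nm{\bF^{(h-1)}\bm x}\ge c\nm{\bm x}$ on an $r$-dimensional subspace. Since $|A_h|\ge r+\kappa d/9$, the lemma applies to $\bD_{A_h}\bW^{(h)}$ on the image of that subspace. By induction, $\bJ$ and $\bJ'$ each have $r$ singular values that are at least $c$.

\paragraph{(2) Linear independence on $I=A\cap A'$.}
Write $\bm g=\bD_{A_\ell}\bW^{(\ell+1)\top}\bm g_+$, where $\bm g_+$ does not depend on $\bW^{(\ell+1)}$. Lemma~\ref{lem:ball} on $\Span\{\bm g_+\}$ gives $\nm{\bm g_{A_\ell\setminus A_\ell'}}\ge c\nm{\bm g_+}\ge c\nm{\bm g}/3$, and similarly for $\bm g'$. On each of the sets $\{i\}$, $A_\ell\setminus A_\ell'$, and $A_\ell'\setminus A_\ell$, two of the three vectors $\bm e_i,\bm g,\bm g'$ vanish. Hence
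\[
\nm{\xi\bm e_i+\xi_1\bm g+\xi_2\bm g'}\ge c\bigl(|\xi|+\nm{\xi_1\bm g}+\nm{\xi_2\bm g'}\bigr).
\]
Apply Lemma~\ref{lem:ball} to $\bD_I\bW^{(\ell)\top}$ on the span of these three vectors. Since $\nm{\bW^{(\ell)}}\le3$, we obtain
\begin{equation}\label{eq:indep}
\nm{(\xi\bm w+\xi_1\bm\gamma+\xi_2\bm\gamma')_I}\ge c\bigl(\nm{\xi\bm w}+\nm{\xi_1\bm\gamma}+\nm{\xi_2\bm\gamma'}\bigr).
\end{equation}

\paragraph{(3) Both points together.}
Put $Z=\Span\{\bm w_I,\bm\gamma_I,\bm\gamma'_I\}$, and define
\begin{gather*}
Y=\{(\bm y_1,\bm y_2)\in\R^A\times\R^{A'}:(\bm y_1-\bm y_2)_I\in Z\},\\
\bT(\bm y_1,\bm y_2)=(\bJ\T\bW\T\bm y_1,\ \bJ'^{\top}\bW\T\bm y_2).
\end{gather*}
The objects $Z$, $Y$, $\bJ$, and $\bJ'$ do not depend on $\bW$. We claim that $\nm{\bT(\bm y_1,\bm y_2)}\ge c$ on the unit sphere of $Y$.

The spaces $\R^I$, $\R^{A\setminus A'}+Z$, and $\R^{A'\setminus A}+Z$ have dimension at most $(1/2-7\kappa/8)d+3\le r-\kappa d/2$. For a unit vector $\bm y$, the covariance of $\bJ\T\bW\T\bm y$ is $\frac2d\bJ\T\bJ$. By step (1) and Lemma~\ref{lem:ball}, there is $c_2>0$ such that $\nm{\bJ\T\bW\T\bm y}\ge c_2\nm{\bm y}$ on these three spaces, and likewise for $\bJ'$.

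Let $(\bm y_1,\bm y_2)\in Y$ be a unit vector, let $\bm\Gamma$ be the Gram matrix of $\bm y_1$ and $\bm y_2$, and let $\zeta>0$ be a small constant.

Suppose first that $\lambda_{\min}(\bm\Gamma)\le\zeta^2$. Then $\nm{a_1\bm y_1+a_2\bm y_2}\le\zeta$ for some $a_1^2+a_2^2=1$. By symmetry, assume $\nm{\bm y_1}\ge0.7$. If $|a_1|\ge\sqrt\zeta$, then $\bm y_1$ is within $\sqrt\zeta$ of $\R^I$, because $\bm y_2$ vanishes on $A\setminus A'$. Otherwise $|a_2|\ge1/2$ and $\nm{\bm y_2}\le4\sqrt\zeta$, so $\bm y_1$ is within $4\sqrt\zeta$ of $\R^{A\setminus A'}+Z$. In both cases,
\[
\nm{\bJ\T\bW\T\bm y_1}\ge0.7c_2-C\sqrt\zeta .
\]
We fix $\zeta$ so that the right-hand side is at least $c_2/2$.

Let $\Sigma$ be the set of the remaining unit vectors of $Y$. On $\Sigma$, the pair $(\bW\T\bm y_1,\bW\T\bm y_2)$ has covariance $\frac2d\bm\Gamma\otimes\bI\succeq\frac{2\zeta^2}d\bI$. The covariance of $\bT(\bm y_1,\bm y_2)$ thus has $2r\ge(1-\kappa/2)d$ eigenvalues that are at least $c/d$. On the other hand, $\dim Y\le|A\cup A'|+3\le(1-3\kappa/4)d+3$. Lemma~\ref{lem:ball} now proves the claim.

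\paragraph{(4) Proof of \eqref{eq:two} for the initial weights.}
Let $\bm y_1=(\bm y-\xi\bm w-\xi_1\bm\gamma)_A$ and $\bm y_2=(\bm y-\xi'\bm w-\xi_2\bm\gamma')_{A'}$ attain the minima in \eqref{eq:form}. Then $(\bm y_1,\bm y_2)\in Y$, so the left-hand side of \eqref{eq:two} is at least $c(\nm{\bm y_1}+\nm{\bm y_2})^2$. Applying \eqref{eq:indep} to $(\bm y_1-\bm y_2)_I$ bounds each of $\nm{(\xi-\xi')\bm w}$, $\nm{\xi_1\bm\gamma}$, and $\nm{\xi_2\bm\gamma'}$ by $C(\nm{\bm y_1}+\nm{\bm y_2})$. By the triangle inequality, a bound of the same form holds for $\nm{(\bm y-\xi\bm w)_{A\cup A'}}$.

\paragraph{(5) Close networks.}
For the initial weights, step (4) shows that the second smallest eigenvalue of $\bH_\chi+\bH_{\chi'}$ on $\R^{A\cup A'}$ is at least $c$. By Lemma~\ref{lem:one}(c) and Weyl's inequality, it is at least $c/2$ for the weights of $f$. The latter matrix is positive semidefinite and annihilates the nonzero vector $\bm w_{A\cup A'}$ of $f$. This gives \eqref{eq:two}.\qed
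\end{proof}

\begin{proposition}\label{prop:gap}
On the events of Lemmas~\ref{lem:one} and~\ref{lem:two}, every admissible family satisfies, for all $\bm y\in\R^d$,
\[
c\min_\xi\nm{\bm y-\xi\bm w}_{\bPi}^2\le\bm y\T\bH\bm y\le2\ell^2\min_\xi\nm{\bm y-\xi\bm w}_{\bPi}^2 .
\]
\end{proposition}

\begin{proof}
Let $A^j$ be the active set of layer $\ell-1$ at $\bm s_j$, so that $\nm{\bm y}_{\bPi}^2=\frac1m\sum_j\nm{\bm y_{A^j}}^2$. The upper bound follows from $\bH\bm w=\bm0$ and Lemma~\ref{lem:one}(a).

For the lower bound, put $q_j=\bm y\T\bH_{\chi_j}\bm y$, and number the points so that $q_1$ is smallest. For $j\ge2$, Lemma~\ref{lem:two} gives $\xi_j$ with $\nm{(\bm y-\xi_j\bm w)_{A^1\cup A^j}}^2\le Cq_j$. Let $\xi$ minimize $\nm{(\bm y-\xi\bm w)_{A^1}}$. By Pythagoras' theorem, $\nm{(\xi-\xi_j)\bm w_{A^1}}^2\le Cq_j$, and so $\nm{(\xi-\xi_j)\bm w}^2\le Cq_j$ by Lemma~\ref{lem:one}(a). Hence $\nm{(\bm y-\xi\bm w)_{A^j}}^2$ is at most $Cq_j$ for $j\ge2$ and at most $Cq_2$ for $j=1$. Averaging over $j$ completes the proof.\qed
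\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
For small $\delta$, the events of Lemmas~\ref{lem:one} and~\ref{lem:two} hold for all target layers with probability at least $1-e^{-\delta d}$. We work on these events. Rescale $\bm w$ to unit length and put $\bm z=\bm w_P$. Then $\nm{\bm z}=\omega\le1/(500\ell^2)$ and $\bH\bm w_R=-\bH\bm z$. By Lemma~\ref{lem:one}(a), $\nm{\bm w_R}_{\bPi}^2\ge0.495-\omega^2\ge0.49$.

For use in Section~\ref{sec:norm}, we treat $\bB=\bI$ and $\bB=\bPi$ together. In both cases $\bPi\preceq\bB\preceq\bI$. Let $\hat{\bm y}\in\R^R$ minimize $\bm y\T\bH\bm y$ subject to $\nm{\bm y}_{\bB}=1$, and let $\lambda$ be the minimum value. Then $(\bH\hat{\bm y})_R=\lambda\bB\hat{\bm y}$. Let $\theta_{\bB}$ be the angle between the lines of $\hat{\bm y}$ and $\bm w_R$ in the inner product defined by $\bB$. Testing with $\bm w_R$ gives
\begin{equation}\label{eq:lam}
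\lambda\le\bm z\T\bH\bm z/0.49\le5\ell^2\omega^2 .
\end{equation}

\paragraph{(1) The lower bound $\omega/(2\ell)$.}
Let $\bm y$ be the $\bB$-orthogonal projection of $\bm w_R$ onto the line of $\hat{\bm y}$, and put $\bm v=\bm y-\bm w_R$. Then $\nm{\bm y}_{\bB}\le1$ and $\nm{\bm v}_{\bPi}\le\nm{\bm v}_{\bB}\le\sin\theta_{\bB}$.

Let $\bm t$ be as in Lemma~\ref{lem:one}(b), so that $\nm{\bm t}\le9\omega$. The vector $\bm t$ vanishes on $P$, and the rows of $\bH$ outside $R\cup P$ vanish. Hence
\[
|\bm t\T\bH\bm y|=\lambda|\bm t\T\bB\bm y|\le45\ell^2\omega^3\le0.1\omega^2 .
\]
Since $\bm t$ is the same for all points, the bounds of Lemma~\ref{lem:one}(b) hold for the average $\bH$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:gap},
\[
1.8\omega^2\le\bm t\T\bH\bm y+\bm t\T\bH\bm z=\bm t\T\bH\bm v\le\nm{\bm t}_{\bH}\nm{\bm v}_{\bH}\le2.5\omega\cdot\sqrt2\,\ell\sin\theta_{\bB}.
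\]
As $1.8/(2.5\sqrt2)>1/2$, we conclude that $\sin\theta_{\bB}\ge\omega/(2\ell)$.

\paragraph{(2) The upper bound.}
Since $\pi_a=1$ on $P$, Proposition~\ref{prop:gap} gives a scalar $\xi$ with
\begin{equation}\label{eq:key}
\xi^2\omega^2+\nm{\hat{\bm y}-\xi\bm w_R}_{\bPi}^2\le C\lambda .
\end{equation}
The left-hand side is positive, so $\tG$ is nonsingular. For $\bB=\bI$, the second term is at least $\pmin\sin^2\theta$. Together with \eqref{eq:lam}, this is the upper bound in \eqref{eq:main}.

\paragraph{(3) The effect of a rarely active neuron.}
Take $\bB=\bI$. Testing with $\bm e_a$, where $a\in R$ and $\pi_a=\pmin$, gives $\lambda\le2\ell^2\pmin$. By \eqref{eq:key},
\[
\nm{\hat{\bm y}}_{\bPi}\le|\xi|+C\sqrt{\pmin}\le C\sqrt{\pmin}/\omega .
\]
Write $\bm w_R/\nm{\bm w_R}=\pm\cos\theta\,\hat{\bm y}+\sin\theta\,\bm n$ with $\nm{\bm n}=1$. Taking $\bPi$-norms gives $0.7\le\nm{\hat{\bm y}}_{\bPi}+\sin\theta$, which is the remaining bound.\qed

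\subsection{Discussion on Theorem~\ref{thm:main}}
\subsubsection{Dependence on the Width.}
At initialization the law of $\omega$ is explicit. This proves the $1/d$ rate suggested in~\cite{IMT}, and it excludes a faster rate for every number of points.

\begin{corollary}\label{cor:width}
In the setting of Theorem~\ref{thm:main}, let $f=f_0$ and fix the target neuron. Let $P$ be determined by the first $\ell-1$ layers, for example as the set of neurons whose inactivation probability is below a given threshold, and put $p=|P|$. For $0<\zeta<1/3$, the following holds with probability at least $1-3\zeta-e^{-\delta d}$. If $1\le p\le\delta d$, then every admissible family of $m$ points on which $P$ is active satisfies
\[
\frac{\zeta^2}{8\ell^2}\cdot\frac pd\le1-\cos\theta\le\frac{Cm}{\zeta}\cdot\frac pd .
\]
\end{corollary}

\begin{proof}
Given $P$, the direction of $\bm w$ is uniform on the sphere. Markov's inequality gives $\Pr[\omega^2>p/(\zeta d)]\le\zeta$. By~\cite[Lemma~2.2]{DG03}, $\Pr[\omega^2\le up/d]\le(ue^{1-u})^{p/2}$ for $0<u<1$, which is at most $\sqrt e\,\zeta$ for $u=\zeta^2$. Now use \eqref{eq:main}, the bound $\pmin\ge1/m$, and $\frac12\sin^2\theta\le1-\cos\theta\le\sin^2\theta$.\qed
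\end{proof}

\subsubsection{Dependence on the Number of Points.}
By \eqref{eq:main}, the error is small when $\pmin\gg\omega^2$ and of constant size when $\pmin\ll\omega^2$. The next corollary shows that the second regime is reached within the setting of the theorem. The dependence on $\pmin$ therefore cannot be dropped from the upper bound. The set $P$ below is active on the chosen points, but it need not be persistent on all inputs.

\begin{corollary}\label{cor:break}
Let $f=f_0$ and $\ell\ge5$. For every large enough fixed $m$ there is $\delta_m>0$ such that the following is overwhelming when $N\le e^{\delta_md}$. For every admissible family of $m$ points there is a set $P$, active on the whole family, with $\omega^2\le2m^{-3/4}$ and $\sin\theta\ge2/3$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:stat}(b) to layer $\ell-1$, where the correlation is $\rho=\rho_{\ell-2}\ge\rho_3=0.604\ldots>3/5$. Write $X_j=\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_j$ with independent standard Gaussians $G_j$. All $X_j$ are positive if $G_0>\sqrt{(4/3)\ln m}$ and $\min_{j\ge1}G_j\ge-\sqrt{2\ln m}$. The first event has probability $m^{-2/3-o(1)}$, and the second has probability at least $1/2$. For large $m$, at least $\lceil m^{-3/4}d\rceil$ neurons are therefore active at all points. Let $P$ consist of the first $\lceil m^{-3/4}d\rceil$ of them. Every orthant has positive probability, so some neuron is active at exactly one point, and $\pmin=1/m$.

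By (G3), $P$ belongs to a list of at most $(N(d+1)^{3L})^m$ sets that is determined by the search spaces and the first $\ell-1$ layers. This list is independent of $\bW^{(\ell)}$. For small $\delta_m$, a union bound over the list and the targets gives $\frac12m^{-3/4}\le\omega^2\le2m^{-3/4}$. Then \eqref{eq:main} yields $\sin\theta\ge0.7-Cm^{-1/8}\ge2/3$.\qed
\end{proof}

\section{Frequency Normalization}\label{sec:norm}
The failure in Corollary~\ref{cor:break} arises because \eqref{eq:est} can reach a small value by concentrating on coordinates that appear in few equations. Proposition~\ref{prop:gap} suggests a diagonal rescaling instead:
\begin{equation}\label{eq:norm}
\tilde{\bm w}\in\operatorname*{arg\,min}_{\bm y\in\R^R,\ \nm{\bm y}_{\bPi}=1}\bm y\T\tG\bm y .
\end{equation}
The attacker knows $\pi_a$ for $a\in R$, so this needs no further queries. It is an ordinary eigenvalue problem for $\bPi^{-1/2}\tG\bPi^{-1/2}$ on $\R^R$. A different generalized eigenvalue problem appears in the consistency check of~\cite{IMT}.

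\begin{theorem}[Discrepancy after Normalization]\label{thm:norm}
In the setting of Theorem~\ref{thm:main}, and with the same probability, the angle $\theta_{\bPi}$ between the lines of $\tilde{\bm w}$ and $\bm w_R$ in the inner product defined by $\bPi$ satisfies
\[
\frac{\omega}{2\ell}\le\sin\theta_{\bPi}\le C\omega ,
\]
where $C$ does not depend on the number of points.
\end{theorem}

\begin{proof}
Take $\bB=\bPi$ in Section~\ref{sec:proof}. Step (1) there gives the lower bound. The second term in \eqref{eq:key} is at least $\sin^2\theta_{\bPi}$, so \eqref{eq:lam} gives the upper bound.\qed
\end{proof}

In particular, for every $u>0$, a multiple of $\tilde{\bm w}$ is within Euclidean distance $C\omega/\sqrt u$ of the unit signature on the coordinates $a\in R$ with $\pi_a\ge u$. An error of order $\omega$ remains. To remove it, one must use more than \eqref{eq:est} or \eqref{eq:norm}, as the cross-layer extraction of~\cite{IMT} does.

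\section{Conclusion}
We replaced the upper bound of Ito, Miura, and Todo by a sharper two-sided bound for any number of persistent neurons. For wide networks near initialization, we proved that no admissible selection of intersection points brings $\sin\theta$ below $\omega/(2\ell)$, and that two points already attain the order $\omega$. We also located the threshold $\pmin\asymp\omega^2$ at which the usual estimate breaks down, and we gave a normalization whose weighted error stays of order $\omega$.

Theorem~\ref{thm:det} holds for all networks. The other results are asymptotic in the width at fixed depth, and they do not certify numerical values at the widths used in experiments. They concern the estimates \eqref{eq:est} and \eqref{eq:norm} and are not information-theoretic lower bounds. The optimal dependence on the depth, and the behavior of networks trained far from their initialization, remain open.

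\end{document}
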